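\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vd}{\operatorname{Vd}}
\allowdisplaybreaks

\begin{document}
\baselineskip=15pt

\title[Memory in partially observable games]
{Worst-case Memory in Discounted Markov Games with General Utility and
Finitely Many Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the memory needed for $\varepsilon$-optimal play in a partially
observable discounted zero-sum game with $d\geq2$ hidden states, a Borel
observable state space, and a strictly increasing concave or convex utility
of the unobserved total reward. Let $\beta$ be the discount factor,
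$\alpha=\log(1/\beta)$ and $L=\log(1/\varepsilon)$. For logarithmic and
strictly concave power utility, under standard continuity and compactness
assumptions, the logarithm of the number of memory states is at most
$(1+o(1))(2dL/3)^{3/2}/\sqrt{\alpha}$ as $\varepsilon\to0$. We construct a
game which attains this bound up to the factor $1-1/d$. For a utility with a
kink the worst case is $d^2L^2/(4\alpha)$, up to factors $1\pm1/d$.
Polynomially many memory states suffice in all these games if and only if
the utility is an exponential polynomial.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns discounted zero-sum games in which part of the state is
hidden from both players and the payoff is the expected utility of the total
reward. The reward depends on the hidden state, so the players do not know
how much has been earned. Bhabak and Saha \cite{BS} proved that such a game
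has a value, and that it can be played optimally by tracking the joint
conditional law of the hidden state and the accumulated reward. This
statistic is infinite dimensional even if there are only two hidden states.
They also noted that it simplifies when the utility is exponential or the
reward is observable. We ask how far it can be compressed in general.

For one controller the statistic was introduced by B\"auerle and Rieder
\cite{BR}, who obtained the simplification for exponential utility and
reported only a slight one for power utility. A finite dimensional reduction
for sums of exponentials is given in \cite{AKLO}, where it is also proposed
as an approximation for other utilities. The special role of linear and
exponential utility in completely observable dynamic programming is studied
in \cite{MGV}. For risk-neutral problems, approximation by grids and covers
of the belief space is well established \cite{Lov,HLR}, and so is the use of
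approximate information states \cite{SSSM}. With finitely many hidden states
these grids have size polynomial in $1/\varepsilon$. Lower bounds on the
loss of risk-neutral finite-memory controllers were recently given in
\cite{KES}. We know of no earlier result showing that, at a fixed discount
factor and a fixed number of hidden states, the utility function can force
superpolynomial memory.

Let $M(\varepsilon)$ be the least number of memory states of an
$\varepsilon$-optimal policy for the maximizer. Let $d\geq2$ be the number
of hidden states and $\beta$ the discount factor, and put
\[
\alpha=\log(1/\beta),\qquad L=\log(1/\varepsilon).
\]
For strictly increasing concave or convex utilities, and games satisfying
the assumptions of \cite{BS}, we prove the following bounds on
$\log M(\varepsilon)$ as $\varepsilon\to0$. Factors $1+o(1)$ are omitted.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{l|c|c}
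\text{utility}&\text{lower bound, in one game}&
\text{upper bound, in every game}\\ \hline
\log s\ \text{ or }\ s^\gamma/\gamma\ \ (0\ne\gamma<1)&
\Big(1-\dfrac1d\Big)\dfrac{(2dL/3)^{3/2}}{\sqrt\alpha}&
\dfrac{(2dL/3)^{3/2}}{\sqrt\alpha}\\
\text{with a kink}&\dfrac{d(d-1)L^2}{4\alpha}&\dfrac{d(d+1)L^2}{4\alpha}
\end{array}
\]
We also prove that $\log M(\varepsilon)=O(L)$ in every game exactly when the
utility is an exponential polynomial. Hence for any other utility, no scheme
that stores a fixed number of statistics with $O(L)$ digits each can be
$\varepsilon$-optimal in all games. The games in the lower bounds do not
depend on $\varepsilon$, and their observable state space is infinite. The
bounds give the order in $\varepsilon$, $d$ and $\beta$, and the leading
constant as $d\to\infty$. We do not determine the exact constant for fixed
$d$.

The exponent $3/2$ comes from two competing effects. At stage $n$ the past is
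described by about $d^2n$ real parameters. The future can move the total
reward only by $O(\beta^n)$, so for an analytic utility it can detect only
about $dL/(\alpha n)$ Taylor coefficients. The demand on memory is greatest
when these numbers are comparable, which happens at $n$ of order $\sqrt L$.

Section 2 sets up the model and defines finite-memory policies. The upper
bounds are proved in Section 3. Section 4 contains the lower bounds,
including versions for a single controller with two actions.

\section{Zero-Sum Game Model}

We use the model of \cite{BS} with a finite hidden component. A \emph{game}
is a tuple
\[
(X,\,Y,\,A,\,B,\,\{A(x),B(x)\}_{x\in X},\,C,\,q,\,\beta,\,x_0,\,Q_0)
\]
with the following ingredients.
\begin{itemize}
\item The observable state lies in a Borel space $X$ and the hidden state
lies in $Y=\{1,\dots,d\}$. Initially $X_0=x_0$ and $Y_0$ has law $Q_0$.
\item At the observable state $x$, players 1 and 2 simultaneously pick
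$a\in A(x)\subset A$ and $b\in B(x)\subset B$. Here $A$ and $B$ are Borel
spaces.
\item Player 2 then pays $C(x,y,a,b)$ to player 1. Neither sees the amount.
\item The next state has law $q(x',y'|x,y,a,b)\lambda(dx')$, where $\lambda$
is a $\sigma$-finite measure on $X$. The discount factor is $\beta\in(0,1)$.
\end{itemize}
A policy chooses a mixed action as a measurable function of the observable
history $(x_0,a_0,b_0,\dots,x_n)$. Player 1 uses $\pi$ to maximize, and
player 2 uses $\sigma$ to minimize,
\[
J_{\pi\sigma}=\E^{\pi\sigma}[U(C_\infty)],\qquad
C_\infty=\sum_{k=0}^\infty\beta^kC(X_k,Y_k,A_k,B_k).
\]
All games and utilities below satisfy the conditions used in \cite{BS} for
the infinite horizon.

\begin{assumption}\label{ass}\mbox{}
\begin{itemize}
\item[(i)] The sets $A(x)$ and $B(x)$ are nonempty, compact and continuous
in $x$.
\item[(ii)] $C$ is continuous and $\underline c\leq C\leq\bar c$ for some
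$0<\underline c<\bar c$.
\item[(iii)] $q$ is bounded and continuous.
\item[(iv)] $U:(0,\infty)\to\R$ is strictly increasing, and is concave or
convex.
\end{itemize}
\end{assumption}

The total reward lies in $I=[\underline c/(1-\beta),\bar c/(1-\beta)]$, and
$U$ is Lipschitz on $I$. In \cite{BS} the utility is also defined at $0$.
This makes no difference, because $U$ can be continued affinely outside $I$
without changing any payoff.

Let $\mu$ be a boundedly supported law on $Y\times\R_+$ and let $z\in(0,1]$.
Draw $(y,s)$ from $\mu$, and then draw $(x',y')$ from the transition law at
$(x,y,a,b)$. Write $Q^X(dx'|x,\mu,a,b)$ for the law of $x'$. Write
$\Phi(x,a,b,x',\mu,z)$ for the conditional law of $(y',s+zC(x,y,a,b))$ given
$x'$. It is defined by Bayes' formula whenever the density of $x'$ is
positive. Finally put
\[
V_{\pi\sigma}(x,\mu,z)=\int\E_{xy}^{\pi\sigma}[U(s+zC_\infty)]\,\mu(dy,ds),
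\qquad V=\inf_\sigma\sup_\pi V_{\pi\sigma},
\]
where $\E_{xy}^{\pi\sigma}$ refers to play started at $(x,y)$. We need the
following part of \cite[Theorems 3 and 4]{BS}.

\begin{theorem}[Bhabak and Saha]\label{BSthm}
The game has the value $J=V(x_0,Q_0\times\delta_0,1)$. There is a measurable
rule $\gamma^*$, with $\gamma^*(\cdot|x,\mu,z)$ a law on $A(x)$, such that
for all $b\in B(x)$,
\begin{equation}\label{shapley}
\iint V\big(x',\Phi(x,a,b,x',\mu,z),\beta z\big)\,Q^X(dx'|x,\mu,a,b)\,
\gamma^*(da|x,\mu,z)\geq V(x,\mu,z).
\end{equation}
\end{theorem}

\begin{definition}
A \emph{policy with $M$ memory states} for player 1 keeps a private variable
$Z_n\in\{1,\dots,M\}$, with $Z_0$ fixed. It draws $A_n$ from a kernel
depending on $(n,Z_n,X_n)$. It then draws $Z_{n+1}$ from a kernel depending
on $(n,Z_n,X_n,A_n,B_n,X_{n+1})$. Such a policy $\pi$ is
\emph{$\varepsilon$-optimal} if $J_{\pi\sigma}\geq J-\varepsilon$ for every
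policy $\sigma$. We denote by $M(\varepsilon)$ the least $M$ for which one
exists.
\end{definition}

Thus the clock, the current observation, randomization and computation are
all free. An \emph{exponential polynomial} is a real function of the form
$\sum_iP_i(s)e^{\theta_is}$, where the sum is finite, the $P_i$ are complex
polynomials and $\theta_i\in\mathbb C$. The letter $\kappa$ denotes a
positive constant which may change from line to line. This constant, and
those in $O(\cdot)$, may depend on $U$ and on the game, but not on $n$ or
$\varepsilon$.

\section{Memory Upper Bounds}

Let $\mathcal R_n$ be the set of all laws of
$\big(y_n,\sum_{k<n}\beta^kc_k(y_k)\big)$, where
$c_k\in[\underline c,\bar c]^d$ and the path $(y_0,\dots,y_n)$ has
probability
\begin{equation}\label{path}
v(y_n)\prod_{k=0}^{n-1}W_k(y_{k+1},y_k)
\end{equation}
for a probability vector $v$ and stochastic matrices $W_k$. The free
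parameters are $(d^2-d)n+d-1$ probabilities and $dn$ rewards.

The map $\Phi(x,a,b,x',\cdot,\beta^n)$ sends $\mathcal R_n$ into
$\mathcal R_{n+1}$. To see this, put $c_n=C(x,\cdot,a,b)$, normalize
$v(y)q(x',y'|x,y,a,b)$ to a law on pairs $(y,y')$, and factor this law as
$v'(y')W_n(y',y)$.

The reward earned from stage $n$ onwards lies in $\beta^nI$. For
$\mu,\mu'\in\mathcal R_n$ and $t\in\beta^nI$ define
\[
F_\mu(y,t)=\int U(s+t)\,\mu(\{y\}\times ds),\qquad
\rho_n(\mu,\mu')=\sum_{y}\sup_{t\in\beta^nI}|F_\mu(y,t)-F_{\mu'}(y,t)|.
\]
Here $s+t$ always belongs to $I$. We have
$V_{\pi\sigma}(x,\mu,\beta^n)
=\sum_y\E^{\pi\sigma}_{xy}[F_\mu(y,\beta^nC_\infty)]$, also when $\pi$ is a
finite-memory policy. Consequently
\begin{equation}\label{lip}
V_{\pi\sigma}(x,\cdot,\beta^n)\text{ and }V(x,\cdot,\beta^n)
\text{ are $1$-Lipschitz for }\rho_n.
\end{equation}
Let $N$ be the least positive integer with
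$\operatorname{Lip}(U|_I)\,|I|\,\beta^N\leq\varepsilon/2$, and put
$\delta=\varepsilon/(4N)$. Then $N=L/\alpha+O(1)$. The next lemma adapts the
usual covering argument (compare \cite{HLR,SSSM}) to our games.

\begin{lemma}\label{quant}
If each $\mathcal R_n$, $1\leq n\leq N$, is a union of at most $M$ sets of
$\rho_n$-diameter at most $\delta$, then $M(\varepsilon)\leq M$.
\end{lemma}

\begin{proof}
Choose a representative in each set. At stage $0$ the only representative is
$Q_0\times\delta_0$. At stage $n<N$ the player holds a representative
$\hat\mu$ and plays $\gamma^*(\cdot|x,\hat\mu,\beta^n)$. The player then
computes $\mu'=\Phi(x,a,b,x',\hat\mu,\beta^n)\in\mathcal R_{n+1}$ and stores
the first representative $\hat\mu'$ with
$\rho_{n+1}(\mu',\hat\mu')\leq\delta$. If $\mu'$ is undefined, a fixed
representative is stored. From stage $N$ onwards any memoryless rule is used.

Let $\pi[n,\hat\mu]$ be this policy started from stage $n$ with memory
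$\hat\mu$. We claim that for all $x$ and $\sigma$,
\[
V_{\pi[n,\hat\mu]\sigma}(x,\hat\mu,\beta^n)\geq V(x,\hat\mu,\beta^n)-e_n,
\qquad e_n=\varepsilon/2+2(N-n)\delta.
\]
For $n=N$ any two payoffs differ by at most $\varepsilon/2$, so the claim
holds. Assume it for $n+1$. Two applications of \eqref{lip} give, for every
continuation $\sigma'$ of $\sigma$,
\[
V_{\pi[n+1,\hat\mu']\sigma'}(x',\mu',\beta^{n+1})
\geq V(x',\mu',\beta^{n+1})-e_{n+1}-2\delta.
\]
Integrate over $(a,b,x')$, taking $\hat\mu$ as the law of $(y,s)$. The left
side becomes $V_{\pi[n,\hat\mu]\sigma}(x,\hat\mu,\beta^n)$ by the definition
of $\Phi$. The right side is at least $V(x,\hat\mu,\beta^n)-e_n$ by
\eqref{shapley}. This proves the claim, and $e_0=\varepsilon$.
\end{proof}

We also need a covering bound of Vitushkin type; see \cite{YC} for this
circle of ideas. We derive it from Milnor's theorem \cite{Mil}: a subset of
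$\R^r$ defined by polynomial equations of degree at most $D$ has at most
$D(2D-1)^{r-1}$ connected components.

\begin{lemma}\label{grid}
Let $\varphi:\R^r\to\R^m$ be a polynomial map of degree at most $D$, with
$D\geq1$. Suppose that $|\varphi_i|\leq R_i$ on a set $P$ for each $i$. For
$\eta>0$, the set $\varphi(P)$ can be covered by at most
\[
2^m(4D)^r\max_{K\subset\{1,\dots,m\},\ |K|\leq r}\ \prod_{i\in K}
\Big(\frac{2R_i}{\eta}+3\Big)
\]
closed cubes of side $\eta$.
\end{lemma}

\begin{proof}
A polynomial image of $\R^r$ in $\R^{r+1}$ is a null set. So we can choose a
grid $\xi+\eta\mathbb Z^m$ such that for every $p\in\R^r$ the set
$K(p)=\{i:\varphi_i(p)\in\xi_i+\eta\mathbb Z\}$ has at most $r$ elements.

Take a closed grid cube $\mathcal Q$ which meets $\varphi(P)$. Among all
$p\in\varphi^{-1}(\mathcal Q)$ choose one for which $K=K(p)$ is largest. Let
$\Gamma$ be the component containing $p$ of
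$\{p':\varphi_i(p')=\varphi_i(p)\text{ for }i\in K\}$. The set
$\Gamma\cap\varphi^{-1}(\mathcal Q)$ is closed in $\Gamma$. By maximality, at
each of its points the coordinates $\varphi_i$, $i\notin K$, lie in the
interiors of the sides of $\mathcal Q$. So this set is also open in $\Gamma$,
and hence equals $\Gamma$.

It follows that $K$, the values $(\varphi_i(p))_{i\in K}$ and $\Gamma$
determine $\mathcal Q$ up to $2^{|K|}\leq2^r$ choices. There are at most
$2^m$ sets $K$. Each value is a grid point of $[-R_i-\eta,R_i+\eta]$. Given
these data there are at most $(2D)^r$ choices for $\Gamma$.
\end{proof}

\begin{theorem}\label{upper}
In every game with $d$ hidden states, the following hold as
$\varepsilon\to0$.
\begin{itemize}
\item[(a)] For every $U$,
$\ \log M(\varepsilon)\leq\dfrac{d(d+1)}{4\alpha}L^2+O(L\log L)$.
\item[(b)] If $U$ is real analytic, then
$\log M(\varepsilon)\leq(1+o(1))\dfrac{(2dL/3)^{3/2}}{\sqrt\alpha}$.
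\item[(c)] If $U$ is an exponential polynomial, then
$\log M(\varepsilon)=O(L)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $1\leq n\leq N$. Let $M_n$ be the least number of sets of diameter at
most $\delta$ that cover $\mathcal R_n$. By Lemma \ref{quant} it is enough
to bound $M_n$ uniformly in $n$. Put $t_n=\min\beta^nI$,
$\eta=\delta/L^2$ and $L'=\log(1/\eta)=L+O(\log L)$.

(a) Choose parameters for each $\mu\in\mathcal R_n$. Record each free
probability to within $\eta\beta^{-n}$, each $c_k(y)$ to within
$\eta\beta^{-k}$, and each $F_\mu(y,t_n)$ to within $\eta$.

If two laws have the same record, their path laws \eqref{path} differ by at
most $\kappa n\eta\beta^{-n}$ in total variation. Along each path their
accumulated rewards differ by at most $n\eta$. Now
$F_\mu(y,t)-F_\mu(y,t_n)$ is the expectation of
$\mathbf 1_{\{y_n=y\}}\big(U(s+t)-U(s+t_n)\big)$. This function is bounded by
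$\kappa\beta^n$ and is $\kappa$-Lipschitz in $s$. So the two laws are at
distance at most $\kappa n\eta$, which is at most $\delta$ for small
$\varepsilon$.

Since $\beta^n\geq\beta^N\geq\eta$ for small $\varepsilon$, counting the
records gives
\begin{align}
\log M_n&\leq(d^2-d)n(L-\alpha n)+d\sum_{k<n}(L-\alpha k)+O(L\log L)
\nonumber\\
&=d^2nL-\alpha(d^2-d/2)n^2+O(L\log L).\label{early}
\end{align}
The quadratic is at most $d^3L^2/(4\alpha(d-1/2))$, and
$d^3/(d-1/2)\leq d(d+1)$.

(b) If $n<L^{1/3}$, then \eqref{early} gives $\log M_n=O(L^{4/3})$. So let
$n\geq L^{1/3}$. By Bernstein's theorem on the approximation of analytic
functions, there is a polynomial $\tilde U$ of degree $O(L)$ with
$|\tilde U-U|\leq\eta$ on a fixed complex neighbourhood of $I$, on which $U$
is bounded. Define
\[
\varphi_{y,j}=\frac{(|I|\beta^n)^j}{j!}\int\tilde U^{(j)}(s+t_n)\,
\mu(\{y\}\times ds).
\]
These are polynomials of degree $O(L)$ in the $r=d^2n+d-1$ free parameters of
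$\mu$. Cauchy's estimates give
\[
|\varphi_{y,j}|\leq\kappa(\kappa\beta^n)^j\leq\kappa e^{-\alpha'nj},
\qquad\text{where }\alpha'=\alpha-O(L^{-1/3}).
\]
Keep only the indices $j$ with $\alpha'nj<L'$; there are $O(L)$ of them.
Taylor's formula shows that, uniformly in $t\in\beta^nI$,
\[
F_\mu(y,t)=\sum_{j:\ \alpha'nj<L'}\varphi_{y,j}
\Big(\frac{t-t_n}{|I|\beta^n}\Big)^j+O(\eta).
\]
So two laws whose retained coordinates lie in one cube of side $\eta$ are at
distance $O(L\eta)$, which is at most $\delta$ for small $\varepsilon$.

Apply Lemma \ref{grid}. The factor belonging to $(y,j)$ is at most
$\kappa e^{L'-\alpha'nj}$. Each $j$ occurs for $d$ values of $y$, and
$r\leq d(dn+1)=O(L)$. Therefore
\begin{align*}
\log M_n&\leq d\sum_{j=0}^{dn}(L'-\alpha'nj)_++O(L\log L)\\
&\leq d\max_{0\leq u\leq dn}\Big(L'u-\frac{\alpha'nu^2}{2}\Big)+O(L\log L)\\
&\leq d\max_{u\geq0}\Big(L'u-\frac{\alpha'u^3}{2d}\Big)+O(L\log L)
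=\frac{(2dL'/3)^{3/2}}{\sqrt{\alpha'}}+O(L\log L).
\end{align*}
The second line compares the sum with an integral, and the third uses
$n\geq u/d$.

(c) This is the mechanism behind the reductions in \cite{BR,AKLO,BS}. Write
$U(s+t)=\sum_{i=1}^ku_i(s)v_i(t)$ with $u_i,v_i$ continuous on $\R$. It is
enough to record the $dk$ bounded numbers $\int u_i(s)\mu(\{y\}\times ds)$ to
within $\eta$. Hence $M_n\leq(\kappa/\eta)^{dk}$.
\end{proof}

\section{Memory Lower Bounds}

Fix $d\geq2$, $\beta\in(0,1)$ and $U$. All the lower bounds come from one
construction. The players are shown $n$ random transition matrices, one at a
time, and these drive the hidden state. Player 1 must then quote a price for
a small contract, and player 2 can exploit any error in the price. The
number of significantly different price lists is controlled by a
determinant.

\begin{definition}
A \emph{design} consists of a nonempty set $\mathcal E$ of ordered pairs of
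distinct hidden states, a number $c_0>0$, an integer $n_0\geq1$, and the
following data for each $n\geq n_0$.
\begin{itemize}
\item[(a)] Rewards $c_{n,k}(y)$ for $1\leq k\leq n$ and $y\in Y$. They lie in
a compact subinterval of $(0,\infty)$ which does not depend on $n$.
\item[(b)] For each $j\in Y$, amounts
$0<t_{j,1}<\dots<t_{j,m_j}\leq\kappa\beta^n$, where
$m_j=1+n\,\#\{i:(i,j)\in\mathcal E\}$.
\end{itemize}
\end{definition}

For a path $\mathbf y=(y_1,\dots,y_{n+1})$ put
\[
S(\mathbf y)=\frac{c_0}{1-\beta}+\sum_{k=1}^n\beta^k\big(c_{n,k}(y_k)-c_0\big).
\]
Call a path \emph{simple} if it is constant, or if it consists of $k$ copies
of $i$ followed by copies of $j$, where $(i,j)\in\mathcal E$ and
$1\leq k\leq n$. We call the latter path $(i,j,k)$. Exactly $m_j$ simple paths
end at $j$. Let $H_j$ be the square matrix
\[
H_j(l,\mathbf y)=U(S(\mathbf y)+t_{j,l})-U(S(\mathbf y)),
\]
where $1\leq l\leq m_j$ and $\mathbf y$ runs over these paths. Put
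$D_n=\prod_j|\det H_j|$.

\begin{proposition}\label{main}
Suppose that a design has $D_n>0$ for all $n\geq n_0$. Then there is a game
with $d$ hidden states, discount factor $\beta$, finite sets $A(x)$ and
$|B|=2$ such that, for all $n\geq n_0$ and $L\geq2$,
\begin{equation}\label{lower}
\log M(\varepsilon)\geq(|\mathcal E|n-1)L+\log D_n-\kappa n\log(nL).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a polynomial map.} Fix $n$ and put $r=|\mathcal E|n$. For
$p=(p_{ijk})\in[0,1]^r$ let $P_k$ be the stochastic matrix with
$P_k(i,j)=p_{ijk}/d$ for $(i,j)\in\mathcal E$ and with all other off-diagonal
entries zero. Let $\E_p$ refer to the chain
$\mathbf Y=(Y_1,\dots,Y_{n+1})$ with $Y_1$ uniform and transition matrices
$P_1,\dots,P_n$. Write $S=S(\mathbf Y)$ and $\bar t=\max_{j,l}t_{j,l}$.

A \emph{test} is a pair $\tau=(j,l)$ with $1\le l\leq m_j$. There are $r+d$
tests. Define
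\[
\Psi_\tau(p)=\E_p\big[\mathbf 1_{\{Y_{n+1}=j\}}\big(U(S+t_{j,l})-U(S)\big)\big],
\qquad\Delta(p)=\E_p\big[U(S+\bar t)-U(S)\big].
\]
Then $0\leq\Psi_\tau\leq\Delta\leq\kappa$ and $\Delta>0$. Each $\Psi_\tau$ is
a polynomial of degree at most $n$ which is affine in each single variable.

Let $H$ be the block diagonal matrix with blocks $H_j$. Its rows are indexed
by tests and its columns by simple paths. At $p=0$ the vector
$d^2\,\partial\Psi/\partial p_{ijk}$ equals the column of the path $(i,j,k)$
minus the column of the constant path $i$. Carrying out these subtractions in
$H$ does not change $|\det H|=D_n$. Now expand the determinant along the $d$
columns of the constant paths, whose entries are bounded. This shows that
some $r\times r$ minor of the derivative of $\Psi$ at $0$ has modulus at
least $D_nd^{-2r}(\kappa(r+d))^{-d}\geq e^{-\kappa n}D_n$. Let
$\tilde\Psi:\R^r\to\R^r$ consist of the corresponding $r$ coordinates of
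$\Psi$, and let $G$ be its Jacobian determinant.

The polynomial $G$ has degree at most $r$ in each variable. By Markov's
inequality for polynomials, its partial derivatives are bounded on $[0,1]^r$
by $2r^2\max_{[0,1]^r}|G|$. Choose a cube $\Omega_n\subset[0,1]^r$, with sides
of length $1/(4r^3)$ parallel to the axes, which contains a maximizer of
$|G|$. Then
\begin{equation}\label{jac}
|G|\geq\tfrac12\max_{[0,1]^r}|G|\geq\tfrac12e^{-\kappa n}D_n
\qquad\text{on }\Omega_n.
\end{equation}

\emph{Step 2: the game.} The initial hidden state is uniform. Unless stated
otherwise, the hidden state does not move, each player has a single action,
and the reward is $c_0$.
\begin{itemize}
\item After stage $0$, chance draws integers $n\geq n_0$ and $g\geq1$ with
probability $n_0/\big(n(n+1)g(g+1)\big)$. Up to stage $n+4$ the observable
state contains $n$, $g$, the stage number, and only the items listed below.
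\item At stage $k=1,\dots,n$ the state shows the block
$(p_{ijk})_{(i,j)\in\mathcal E}$, drawn afresh and uniformly from the
corresponding factor of $\Omega_n$. The reward is $c_{n,k}(Y_k)$, and the
hidden state moves according to $P_k$. Thus $p$ is uniform on $\Omega_n$.
\item At stage $n+1$ nothing is shown.
\item At stage $n+2$ the state shows a uniformly drawn test $\tau=(j,l)$.
Player 1 picks $\theta\in2^{-g}\mathbb Z\cap[0,1]$.
\item At stage $n+3$ the state shows $(\tau,\theta)$, and player 2 picks
$b\in\{1,2\}$. Chance then draws one of three contracts. The \emph{claim}
pays $t_{j,l}\mathbf 1_{\{Y_{n+1}=j\}}$, the \emph{sure} contract pays
$\bar t$, and the \emph{void} contract pays $0$. Their probabilities are
\[
\Big(\frac23,\ \frac{1-\theta}3,\ \frac\theta3\Big)\ \text{ if }b=1,\qquad
\Big(0,\ \frac{1+\theta}3,\ \frac{2-\theta}3\Big)\ \text{ if }b=2.
\]
\item At stage $n+4$ the state shows $\tau$ and the name of the contract. The
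reward is $c_0$ plus $\beta^{-(n+4)}$ times the payment. The play then enters
an absorbing observable state.
\end{itemize}
The space $X$ is a countable disjoint union of compact cubes and points. Let
$\lambda$ be the uniform probability on each component, and give the
countable action spaces the discrete topology. Then $q$ is continuous and at
most $1$. The action sets and the rewards do not vary with $x$ inside a
component. The rewards are bounded because $\bar t\leq\kappa\beta^n$, and they
are bounded away from zero. So Assumption \ref{ass} holds.

\emph{Step 3: the loss from a wrong price.} The observable transitions do not
depend on the hidden state. Hence, under any policies, the conditional law of
$\mathbf Y$ given all observations, actions and memory states is the one
defining $\E_p$. The total reward is $S$ plus the payment. So, given
$(n,p,\tau,\theta,b)$, the expected utility exceeds $\E_p[U(S)]$ by
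\[
\frac{2\Psi_\tau+(1-\theta)\Delta}3\ \text{ if }b=1,\qquad
\frac{(1+\theta)\Delta}3\ \text{ if }b=2.
\]
The smaller of these numbers is
$\big(\Delta+\Psi_\tau-|\Psi_\tau-\theta\Delta|\big)/3$. Let $\sigma^*$ be the
policy of player 2 which always selects it.

Player 1, using the whole history, can choose the admissible $\theta'$ which
minimizes $|\Psi_\tau-\theta'\Delta|$. The value is at least what this policy
guarantees. So an $\varepsilon$-optimal policy satisfies, against $\sigma^*$,
\[
\E\Big[\,|\Psi_\tau-\theta\Delta|-\min_{\theta'}|\Psi_\tau-\theta'\Delta|\,\Big]
\leq3\varepsilon.
\]
The integrand is nonnegative, and the minimum is at most $\kappa2^{-g}$. From
now on we condition on a given $n$ and on $g=\lceil2L\rceil$. This yields
\[
\E\,|\Psi_\tau(p)-\theta\Delta(p)|\leq\kappa n^2L^2\varepsilon.
\]
Suppose that the policy has $M$ memory states, and let $Z=Z_{n+1}$. The test
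$\tau$ is uniform and independent of $(p,Z)$. Since nothing is shown at stage
$n+1$, the action $\theta$ is conditionally independent of $p$ given
$(Z,\tau)$. Let $\bar\theta_{Z,\tau}\in[0,1]$ be its conditional mean. We
apply Jensen's inequality and sum over the $r+d$ tests to obtain
\begin{equation}\label{close}
\E\max_\tau\big|\Psi_\tau(p)-\bar\theta_{Z,\tau}\Delta(p)\big|\leq\eta/2,
\qquad\text{where }\eta=\kappa n^3L^2\varepsilon\geq\varepsilon.
\end{equation}

\emph{Step 4: counting.} By \eqref{close}, with probability at least $1/2$
the vector $\Psi(p)$ is within $\eta$, in the maximum norm, of one of the $M$
segments $\{u\,(\bar\theta_{\zeta,\tau})_\tau:0\leq u\leq\kappa\}$,
$\zeta=1,\dots,M$. On this event $\tilde\Psi(p)$ lies in a fixed union of at
most $\kappa M/\varepsilon$ cubes of side $4\eta$.

By \eqref{jac}, all solutions in $\Omega_n$ of an equation $\tilde\Psi(p)=w$
are nondegenerate. By B\'ezout's theorem there are at most $n^r$ of them. For
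a cube $\mathcal Q$ of side $4\eta$, the area formula therefore gives
\[
\int_{\Omega_n\cap\tilde\Psi^{-1}(\mathcal Q)}|G(p)|\,dp\leq n^r(4\eta)^r.
\]
The volume of $\Omega_n$ is $(4r^3)^{-r}$. Using \eqref{jac} again, we get
\[
\frac12\leq\frac{\kappa M}{\varepsilon}\cdot
\frac{2e^{\kappa n}(16nr^3\eta)^r}{D_n}.
\]
Taking logarithms gives \eqref{lower}.
\end{proof}

It remains to choose a design for each type of utility.

\medskip
\noindent\textbf{Logarithmic and power utility:} We treat all utilities for
which
\begin{equation}\label{cm}
U'(s)=\int_{[0,\infty)}e^{-sw}\,\nu(dw),\qquad s>0,
\end{equation}
where $\nu$ is a positive measure with a nonzero absolutely continuous part.
They are concave and real analytic, so Theorem \ref{upper}(b) applies to
them. For $\gamma<1$, the measure $\nu(dw)=w^{-\gamma}dw/\Gamma(1-\gamma)$
gives $U'(s)=s^{\gamma-1}$. This covers $\log s$ and $s^\gamma/\gamma$.

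\begin{theorem}\label{power}
Let $U$ be as in \eqref{cm}. For every $d\geq2$ and $\beta\in(0,1)$ there is
a game with $d$ hidden states and discount factor $\beta$ in which, as
$\varepsilon\to0$,
\[
\log M(\varepsilon)\geq\Big(1-\frac1d-o(1)\Big)
\frac{(2dL/3)^{3/2}}{\sqrt\alpha}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal E$ contain all $d(d-1)$ pairs, so that $m_j=m=(d-1)n+1$. Define
$\Lambda$ by $\beta\Lambda=1+d/(1-\beta)$, and take
\[
c_0=1,\qquad c_{n,1}(y)=\Lambda y,\qquad c_{n,k}(y)=y\ \ (k\geq2),\qquad
t_{j,l}=t_l=l\beta^n/m.
\]
Fix $j$. The value of $S$ on the path $(i,j,k)$ exceeds its value on the
constant path $j$ by $(i-j)\xi_k$, where
$\xi_k=\beta\Lambda+\sum_{l=2}^k\beta^l$. We have
\begin{equation}\label{sep}
(i-j)\xi_k-(i'-j)\xi_{k'}=(i-i')\xi_k+(i'-j)(\xi_k-\xi_{k'}).
\end{equation}
So on two simple paths which end at $j$ and start at different states, the
values of $S$ differ by at least $\beta\Lambda-d/(1-\beta)=1$. On the paths
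$(i,j,k)$ and $(i,j,k')$ with $k<k'$ they differ by at least $\beta^{k+1}$.
List the $m$ values as $s_1<\dots<s_m$, and write
$\Vd(s)=\prod_{i<l}(s_l-s_i)$. Then
\begin{equation}\label{vds}
\log\Vd(s)\geq-\alpha(d-1)\sum_{k=1}^n(k+1)(n-k)
=-\frac{\alpha(d-1)n^3}6-O(n^2).
\end{equation}

Take successive differences of the rows of $H_j$, with $t_0=0$. This gives
\begin{equation}\label{intdet}
\det H_j=\pm\int_{\prod_l[t_{l-1},t_l]}\det\big[U'(s_i+u_l)\big]_{i,l}\,du.
\end{equation}
By \eqref{cm} and the integral form of the Cauchy--Binet formula,
\begin{equation}\label{cb}
\det[U'(s_i+u_l)]=\int_{w_1<\dots<w_m}\det[e^{-s_iw_l}]\,\det[e^{-u_iw_l}]\,
\nu(dw_1)\cdots\nu(dw_m).
\end{equation}
The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} states that, for
increasing $s$ and $w$,
\[
(-1)^{m(m-1)/2}\det[e^{-s_iw_l}]=\frac{\Vd(s)\Vd(w)}{1!\,2!\cdots(m-1)!}
\int e^{-\operatorname{tr}(\operatorname{diag}(s)\,O\operatorname{diag}(w)\,O^*)}
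\,dO,
\]
where $dO$ is the Haar probability on the unitary group. In particular the
integrand in \eqref{cb} is nonnegative. When $s$ and $w$ are bounded, the
Haar integral is at least $e^{-\kappa m}$.

There is a bounded Borel set $W$ of Lebesgue measure $|W|>0$ on which $\nu$
dominates a positive multiple of Lebesgue measure. Consider the points of
$W^m$ whose coordinates are pairwise at least $|W|/(4m)$ apart. Choosing the
coordinates one by one shows that these points have measure at least
$(|W|/2)^m$. Restricting \eqref{cb} to the ordered ones, we get
\[
\det[U'(s_i+u_l)]\geq\Vd(s)\Vd(u)\,e^{-\kappa m^2\log m}.
\]
Now restrict each $u_l$ in \eqref{intdet} to the left half of its interval.
All gaps are then at least $\beta^n/(2m)$, and so
\[
|\det H_j|\geq\Vd(s)\Big(\frac{\beta^n}{2m}\Big)^{m(m+1)/2}
e^{-\kappa m^2\log m}>0.
\]
Together with \eqref{vds} this yields
\begin{align*}
\log D_n&\geq-\alpha d\Big(\frac{d-1}6+\frac{(d-1)^2}2\Big)n^3-O(n^2\log n)\\
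&=-\frac{\alpha d(d-1)(3d-2)}{6}\,n^3-O(n^2\log n).
\end{align*}
Use \eqref{lower} with $n=\big\lfloor\sqrt{2L/(\alpha(3d-2))}\big\rfloor$. We
obtain
\[
\log M(\varepsilon)\geq\frac23\,d(d-1)L\sqrt{\frac{2L}{\alpha(3d-2)}}
-O(L\log L).
\]
Replacing $3d-2$ by $3d$ gives the assertion.
\end{proof}

\noindent\textbf{Utility with a kink:} A kink looks the same at every small
scale. The number of effective tests therefore does not decrease with time,
and $n$ can be taken of order $L$.

\begin{theorem}\label{kink}
Suppose that $U$ is not differentiable at some $s_*>0$. For every $d\geq2$
and $\beta\in(0,1)$ there is a game with $d$ hidden states and discount
factor $\beta$ in which, as $\varepsilon\to0$,
\[
\log M(\varepsilon)\geq\frac{d(d-1)}{4\alpha}L^2-O(L\log L).
\]
\end{theorem}

\begin{proof}
By Assumption \ref{ass}(iv), the left and right derivatives $u_-\neq u_+$ of
$U$ at $s_*$ exist and are positive. Let $\mathcal E$ contain all pairs, and
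let $m=(d-1)n+1$. Put
\[
c_0=(1-\beta)s_*,\qquad h=\frac{c_0\beta^n}{2d^2n},\qquad w_1=dnh,\qquad
w_k=h\ \ (k\geq2),
\]
and take $c_{n,k}(y)=c_0-\beta^{-k}w_ky\in[c_0/2,c_0]$. Then
$s_*-S(\mathbf y)=\sum_kw_ky_k$ is a positive multiple of $h$ and is at most
$c_0\beta^n$.

Fix $j$ and apply \eqref{sep} with $\xi_k=w_1+\dots+w_k=(dn+k-1)h$. Since
$dnh>(d-1)(n-1)h$, the numbers $s_*-S(\mathbf y)$ are distinct on the $m$
simple paths ending at $j$. List them as $t_1<\dots<t_m$, and take
$t_{j,l}=t_l$. Put $t_0=0$.

Take successive differences in $l$ of the entries of $H_j$, and divide them
by $t_l-t_{l-1}\geq h$. This gives $|\det H_j|\geq h^m|\det T|$, where
$T_{il}$ is the slope of the chord of $U$ over
\[
[s_*-t_i+t_{l-1},\ s_*-t_i+t_l].
\]
This interval lies to the left of $s_*$ if $l\leq i$ and to the right of $s_*$
if $l>i$. It is contained in $[s_*-c_0\beta^n,s_*+c_0\beta^n]$. So, uniformly
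as $n\to\infty$, we have $T_{il}=u_-+o(1)$ for $l\leq i$ and
$T_{il}=u_++o(1)$ for $l>i$. Moreover $T_{il}$ is monotone in $l$.

For $l=1,\dots,m-1$ in turn, subtract column $l+1$ of $T$ from column $l$.
Then multiply the last column by $\omega=|u_--u_+|/(2u_+)$. In a row $i<m$ of
the new matrix, the diagonal entry is $u_--u_++o(1)$ and the last entry is
$|u_--u_+|/2+o(1)$. By monotonicity, the moduli of the other entries add up
to
\[
|T_{i1}-T_{ii}|+|T_{i,i+1}-T_{im}|=o(1).
\]
In row $m$ the diagonal entry is $\omega u_-+o(1)$, and the moduli of the
other entries add up to $o(1)$. By Gershgorin's theorem, for $n\geq n_0$ with
$n_0$ large, all eigenvalues have modulus at least $1/\kappa$. Hence
$|\det H_j|\geq(h/\kappa)^m$, and
\[
\log D_n\geq-\alpha d(d-1)n^2-O(n\log n).
\]
Now use \eqref{lower} with $n=\lfloor L/(2\alpha)\rfloor$.
\end{proof}

\noindent\textbf{General utility:} We next show that Theorem \ref{upper}(c)
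cannot be extended to any other utility.

\begin{theorem}\label{char}
Fix $d\geq2$ and $\beta\in(0,1)$. If $U$ is not an exponential polynomial on
$(0,\infty)$, there is a game with $d$ hidden states and discount factor
$\beta$ in which $\log M(\varepsilon)/L\to\infty$ as $\varepsilon\to0$.
Consequently, $M(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ in
every game with these $d$ and $\beta$ if and only if $U$ is an exponential
polynomial.
\end{theorem}

\begin{proof}
Two exponential polynomials which agree on an interval are equal. So there is
an interval $[v_0,v_1]\subset(0,\infty)$ on which $U$ is not an exponential
polynomial. Put $c_0=(1-\beta)v_0/2$ and $h=c_0\beta^n/2$. For
$v\in[v_0/2,v_1]$, let $E_v\subset C[0,h]$ be the span of the functions
$U(s+\cdot)$ with $v<s<v+h$.

We claim that some $E_v$ is infinite dimensional. This is a local form of the
classical description of finite dimensional translation invariant spaces
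\cite{AK}. Suppose that $E_v$ is finite dimensional, and hence closed. For
smooth $\chi$ with compact support in $(v,v+h)$, the function
$U_\chi=\int\chi(s)U(s+\cdot)\,ds$ lies in $E_v$, and $U_\chi'=-U_{\chi'}$.
These functions form a finite dimensional space which is invariant under
differentiation, so they are exponential polynomials. That space is closed,
so it contains $U(s+\cdot)$ for $v<s<v+h$. If every $E_v$ were finite
dimensional, $U$ would thus be an exponential polynomial on $[s,s+h]$ for all
$s\in[v_0,v_1]$, and hence on $[v_0,v_1]$. This proves the claim.

For such a $v$, choose $s_0,\dots,s_n\in(v,v+h)$ so that the functions
$U(s_k+\cdot)-U(s_k)$ are linearly independent on $[0,h]$. They vanish at
$0$, so there are points $0<t_{1,1}<\dots<t_{1,n+1}\leq h$ at which their
matrix of values is invertible. Take $\mathcal E=\{(2,1)\}$, $t_{j,1}=h$ for
$j\neq1$, and
\[
c_{n,k}(y)=c_0+\beta^{-k}(s_k-s_{k-1})\mathbf 1_{\{y=2\}}
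+\beta^{-1}(s_0-v_0/2)\mathbf 1_{\{k=1\}}.
\]
These rewards are at least $c_0/2$ and are bounded uniformly in $n$. The
constant path $1$ has $S=s_0$, and the path $(2,1,k)$ has $S=s_k$. So
$\det H_1\neq0$. The other $H_j$ are positive numbers, and hence $D_n>0$.
Proposition \ref{main} gives one game in which
$\liminf_{\varepsilon\to0}\log M(\varepsilon)/L\geq n-1$ for every $n$. The
last assertion follows from this and Theorem \ref{upper}(c).
\end{proof}

\noindent\textbf{A single controller:} The orders of growth do not depend on
the presence of an opponent. They therefore also apply to the decision
processes of \cite{BR}.

\begin{theorem}
With $L$ replaced by $L/2$, the lower bounds of Theorems \ref{power},
\ref{kink} and \ref{char} hold in games with $|A|=2$ and $|B|=1$. The same is
true if the single controller minimizes.
\end{theorem}

\begin{proof}
We replace the quotation by a random offer, in the manner of Becker, DeGroot
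and Marschak \cite{BDM}. At stage $n+2$ the state shows $\tau$ and an
independent uniform $\theta\in[0,1]$. The controller chooses either the claim
or a lottery. The lottery gives the sure contract with probability $\theta$
and the void contract otherwise. The contract is shown and paid at stage
$n+3$, with the factor $\beta^{-(n+3)}$. Assumption \ref{ass} holds as before.

Put $\psi=\Psi_\tau/\Delta$. The claim is the right choice when
$\theta<\psi$, and a wrong choice loses $\Delta|\theta-\psi|$. Condition on
$n$ and on $g=1$. Let $\bar\theta_{Z,\tau}$ now be the probability of choosing
the claim given $(Z,\tau)$. Given $(p,Z,\tau)$, the choice is wrong with
probability at least $e=|\psi-\bar\theta_{Z,\tau}|$. As $\theta$ is uniform,
the integral of $|\theta-\psi|$ over an event of probability at least $e$ is
at least $e^2/4$. So the conditional loss is at least
\[
\Delta e^2/4\geq|\Psi_\tau-\bar\theta_{Z,\tau}\Delta|^2/\kappa.
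\]
For an $\varepsilon$-optimal policy, the expected loss given $n$ and $g=1$ is
at most $\kappa n^2\varepsilon$. By the Cauchy--Schwarz inequality,
\eqref{close} holds with $\sqrt\varepsilon$ in place of $\varepsilon$. Step 4
then gives \eqref{lower} with $L/2$ in place of $L$, and the three designs
apply unchanged. For a minimizer the roles of the two choices are exchanged.
\end{proof}

We close with three comments on the hypotheses.

\begin{remark}
(1) It is essential that the reward is hidden. If $C$ does not depend on $y$,
then $\Phi$ preserves the laws of the form $v\times\delta_s$. Lemma
\ref{quant} can be applied to this family in place of $\mathcal R_n$. It gives
$M(\varepsilon)=O((L/\varepsilon)^d)$ for every $U$ in Assumption \ref{ass}.

(2) If $X$, $A$ and $B$ are all finite, storing the history up to stage $N$
takes polynomially many states, with an exponent depending on their sizes. So
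a superpolynomial bound for a single game needs one of these spaces to be
infinite. The leading terms in Theorem \ref{upper}(a) and (b) do not depend
on $X$, $A$ or $B$.

(3) The policies behind Theorem \ref{upper} update their memory
deterministically, and need the clock only up to stage $N=O(L)$. The lower
bounds allow private random updates and a free clock. So the bounds on
$\log M(\varepsilon)$ hold whether or not the updates may be random, and
whether or not the clock is counted as memory.
\end{remark}

\end{document}
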